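\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Se}{\Sigma_c^e}
\newcommand{\Pone}{\mathsf{\Pi}^0_1}
\newcommand{\Sone}{\mathsf{\Sigma}^1_1}

\begin{document}

\title{Exact Supervisory Control of Discrete Event Systems under Joint Sensor-Actuator Cyber Attacks: A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a deterministic supervisor can make the set of strings that really occur under joint sensor-actuator attacks equal to a given regular specification. CA-controllability and CA-observability answer this question for an upper bound on that set. For the set itself we prove a dichotomy, assuming that some uncontrollable event is observable and not attackable. The problem is decidable if no sensor is attackable, or if every event that the supervisor can reliably disable is observable and can be neither altered nor forged. For every other choice of control, observation and attack capabilities it is undecidable, both for arbitrary and for finite-state supervisors. Undecidability already holds for plants with two observable events, one of which is controllable and may be deleted by the attacker. If an unobservable controllable event is allowed, it holds for attacks that the supervisor can undo perfectly, and it also holds for specifications known to be CA-controllable and CA-observable. Taken over all event sets, the problem is $\Pone$-complete for finite attack languages and $\Sone$-complete for regular ones.
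\end{abstract}

\section{Introduction}

Controllers of cyber-physical systems exchange readings and commands with their plants over networks, where both can be tampered with. At the supervisory layer, the plant is modeled as a discrete event system. The basic question is then which behaviors a supervisor can produce. Without attacks, a closed language is the behavior of some supervised system if and only if it is controllable and observable \cite{RW,LW}, and this can be checked in polynomial time \cite{Tsi}.

Several counterparts of this theorem are known under attacks. In \cite{Wak,Wang}, the supervisor must produce the same language whatever the attacker does. In \cite{MLM}, only safety is required, and robust supervisors are obtained from games. Zheng, Shu and Lin \cite{ZSL} let the attacker replace the reading of a transition by any string of a regular language and override some control commands. Following the theory of networked control \cite{Lin}, they bound the closed-loop behavior from above by a \emph{large language}. They prove that the large language can be made equal to a specification $K$ if and only if $K$ is CA-controllable and CA-observable. A doubly exponential test for CA-observability is given in \cite{ZSL2}. A lower bound, the small language, is treated in \cite{Small}, and supervisors for which the two bounds agree are treated in \cite{LWCY}.

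The large language may justify successive events of one string by mutually incompatible attacks. It can therefore contain strings that never occur, as Remark~1 of \cite{ZSL} points out. A designer who learns that the large language equals $K$ knows that the system is safe, but does not know that it can do what $K$ describes. The direct counterpart of the classical theorem would concern the strings that occur under some consistent attack. We call this set the \emph{exact language}.

Closed loops defined by consistent sequences of events and readings are familiar from work on nondeterministic sensors. Such sensors are modeled by Mealy automata in \cite{UT}, and safe, nonblocking, maximal supervisors for that model are synthesized in \cite{Yin17}. It is also known that a supervisor that makes its own nondeterministic choices can achieve languages that are not observable \cite{Inan,Kumar}. Undecidability results are known for two or more supervisors \cite{Tri,Thi,Yin26}. These works do not determine whether one deterministic supervisor can make the exact language equal to $K$.

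In this paper, we determine when that question can be answered by an algorithm. Call an event \emph{authenticated} if it is observable, its reading cannot be altered, and it cannot be forged. The main differences from the papers above are as follows.

(1) Fix which events are controllable, observable, attackable and forgeable, and assume that some uncontrollable event is observable and not attackable. We prove that exact control is decidable if and only if no sensor is attackable or every event that the supervisor can reliably disable is authenticated. The same boundary applies to finite-state supervisors (Theorem~\ref{t:dich}).

(2) Undecidability needs very little. It holds for one supervisor and a plant with two observable events, of which one is controllable and may be deleted (Theorem~\ref{t:hard}).

(3) For pure deletion attacks, under the assumption in (1), there are only two possibilities. Either the conditions of \cite{ZSL} characterize exact control, or no decidable condition does (Theorem~\ref{t:del}).

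(4) When unobservable controllable events are allowed, every regular attack language with at least two strings leads to undecidability, and knowing that $K$ is CA-controllable and CA-observable does not help. With arbitrary regular attack languages the problem is $\Sone$-complete (Theorem~\ref{t:more}). Hence it cannot be characterized by any condition that, like observability, only quantifies over strings.

The undecidability comes from a counting effect. An attack with two possible readings splits the supervisor into two copies, and a string is generated if at least one copy lets it through. The copies are a limited resource. A specification can demand so many incompatible strings that every copy is forced into a fixed role. Further strings then constrain pairs of copies, and such constraints can express a tiling of the plane.

Section~\ref{s:model} gives the model and Section~\ref{s:problem} states the problem. Section~\ref{s:auth} treats authenticated events. Section~\ref{s:tile} introduces a coloring problem, which Section~\ref{s:hard} reduces to exact control. Section~\ref{s:dich} states the dichotomy, Section~\ref{s:more} considers other attacks, and Section~\ref{s:concl} concludes. The proofs are in the appendices.

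\section{Discrete event systems under cyber attacks}\label{s:model}

We use the model of \cite{ZSL}. The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with generated language $L(G)$. The controllable and observable events form the sets $\Sigma_c$ and $\Sigma_o$. We write $\Sigma_{uc}=\Sigma-\Sigma_c$, and $P$ is the natural projection onto $\Sigma_o^*$. The specification is $K=L(H)$, where $H$ is the sub-automaton of $G$ on a set of states $Q_H$ containing $q_0$. Strings of $K$ are \emph{legal}, and strings of $L(G)-K$ are \emph{illegal}.

The attacker can override the commands for events in $\Sigma_c^a\subseteq\Sigma_c$. So the supervisor can reliably disable only the events in
$$
\Se=\Sigma_c-\Sigma_c^a .
$$

The attacker can also alter the readings of events in $\Sigma_o^a\subseteq\Sigma_o$. We record which symbols it can forge by a set $\Sigma_f\subseteq\Sigma_o$. Each transition $tr=(q,\sigma,q')$ has a nonempty regular set $A_{tr}$ of \emph{readings}, where
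$$
\begin{cases}
A_{tr}=\{P(\sigma)\} & \text{if } \sigma\notin\Sigma_o^a,\\
A_{tr}\subseteq(\Sigma_f\cup\{\sigma\})^* & \text{if } \sigma\in\Sigma_o^a .
\end{cases}
$$
In the second case, $A_{tr}$ is called an \emph{attack language} and is given by a finite automaton. As in \cite{ZSL}, it need not contain $\sigma$. Taking $\Sigma_f=\Sigma_o$ gives the unrestricted model of \cite{ZSL}.

We call $(\Sigma,\Sigma_c,\Sigma_c^a,\Sigma_o,\Sigma_o^a,\Sigma_f)$ the \emph{interface}. An event is \emph{authenticated} if it belongs to $\Sigma_o-\Sigma_o^a-\Sigma_f$. A \emph{clock} is an uncontrollable event in $\Sigma_o-\Sigma_o^a$.

A \emph{run} of $s=\sigma_1\cdots\sigma_n\in L(G)$ is a sequence
$$
(\sigma_1,w_1)\cdots(\sigma_n,w_n)
$$
in which $w_i$ is a reading of the $i$-th transition of $s$. Its \emph{observation} is $w_1\cdots w_n$. The set of observations of the runs of $s$ is denoted by $\Phi(s)$.

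A supervisor is a mapping $\cS:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq\cS(t)$ for all $t$. It is \emph{finite-state} if $\cS(t)$ is determined by the state that some finite automaton reaches on $t$. We say that $\cS$ \emph{permits} $\sigma$ at $t$ if $\sigma\notin\Se$ or $\sigma\in\cS(t)$.

The large language $L_a(\cS^a/G)$ contains $\varepsilon$. It contains $s\sigma\in L(G)$ if and only if it contains $s$ and $\cS$ permits $\sigma$ at some $t\in\Phi(s)$.

Say that $t$ \emph{clears} $\sigma$ for $K$ if
$$
(\forall s\in K)\ \ t\in\Phi(s)\wedge s\sigma\in L(G)\ \Rightarrow\ s\sigma\in K .
$$
The language $K$ is \emph{CA-controllable} if $K(\Sigma-\Se)\cap L(G)\subseteq K$. It is \emph{CA-observable} if, whenever $s\sigma\in K$, some $t\in\Phi(s)$ clears $\sigma$ for $K$. Let $\cS_{CA}$ enable a controllable event at $t$ exactly when $t$ clears it for $K$.

We use two results of \cite{ZSL}. By its Theorem~2, the set $\{\delta(q_0,s):s\in K,\ t\in\Phi(s)\}$ is computed from $t$ by an observer of exponential size, so $\cS_{CA}$ is finite-state. By its Theorem~3, some supervisor has large language $K$ if and only if $K$ is CA-controllable and CA-observable, and then $\cS_{CA}$ is such a supervisor.

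\section{Problem statement}\label{s:problem}

\begin{definition}\rm
A supervisor $\cS$ \emph{admits} a run $(\sigma_1,w_1)\cdots(\sigma_n,w_n)$ if it permits $\sigma_i$ at $w_1\cdots w_{i-1}$ for every $i$. The \emph{exact language} $L_e(\cS^a/G)$ is the set of strings that have an admitted run. The supervisor is \emph{safe} if $L_e(\cS^a/G)\subseteq K$.
\end{definition}

Thus $L_e(\cS^a/G)$ is the union of the languages generated under the individual attacks. It is contained in $L_a(\cS^a/G)$, and the two are equal if every transition has a single reading. From now on, ``generated'' refers to $L_e$.

\textbf{Exact Supervisory Control Problem under Cyber Attacks (ESCP-CA):} Given $G$, $H$ and the attack languages, decide whether some supervisor $\cS$ satisfies $L_e(\cS^a/G)=K$.

Such a supervisor is called a \emph{solution}. CA-observability is neither sufficient nor necessary for a CA-controllable specification to have one.

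\begin{example}\label{e:1}\rm
Let $K=\overline{\{egc,\ b_1g,\ b_2\}}$ and $L(G)=K\cup\{b_1gc,\ b_2g\}$. All events are observable, $\Se=\{g,c\}$, and only $e$ is attackable, with attack language $\{b_1,b_2\}$. The observation $b_1$ clears $g$, and $b_2g$ clears $c$, so $K$ is CA-observable. However, a solution must disable $g$ at $b_2$. It must enable $g$ at $b_1$, and hence disable $c$ at $b_1g$. It then admits no run of $egc$. So there is no solution.
\end{example}

\begin{example}\label{e:2}\rm
Let $K=\overline{\{ac_1,\ ac_2\}}$ and $L(G)=K\cup\{ac_1c_2,\ ac_2c_1\}$. The events $c_1,c_2\in\Se$ are unobservable, and $a$ is uncontrollable with attack language $\{a,a'\}$. Neither reading of $a$ clears $c_1$, so $K$ is not CA-observable. Yet the supervisor that enables only $c_1$ at $a$ and only $c_2$ at $a'$ is a solution.
\end{example}

\section{Maximally-permissive supervisor under authentication}\label{s:auth}

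Let $Q^\uparrow$ be the set of states of $Q_H$ from which no string over $\Sigma-\Se$ leaves $Q_H$. Let $K^\uparrow$ be the language generated by the sub-automaton on $Q^\uparrow$, with $K^\uparrow=\emptyset$ if $q_0\notin Q^\uparrow$. Let $\cS^\uparrow$ enable $\sigma\in\Se$ at $t$ exactly when $t$ clears $\sigma$ for $K^\uparrow$, and let it enable all other events. This finite-state supervisor is proposed in \cite{ZSL2} as a safe supervisor. Under authentication it is the best one.

\begin{theorem}\label{t:auth}\rm
Assume that every event in $\Se$ is authenticated. If $K^\uparrow=\emptyset$, no supervisor is safe. Otherwise $\cS^\uparrow$ is safe, and
$$
L_e(\cS^a/G)\subseteq L_e((\cS^\uparrow)^a/G)
$$
for every safe $\cS$. Hence ESCP-CA has a solution if and only if $\cS^\uparrow$ is one. This can be decided in exponential space.
\end{theorem}

Authentication plays the role that $\Sigma_c\subseteq\Sigma_o$ plays in the classical theory, and the proof adapts the classical argument. The main work of the paper is to show that the assumption cannot be dropped.

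\section{Tilings and path colorings}\label{s:tile}

A \emph{tile system} consists of a finite set $\cT$ and two relations $E_0,E_1\subseteq\cT\times\cT$. A \emph{tiling} is a mapping $f:\mathbb N^2\to\cT$ such that, for all $i,j$,
$$
(f(i,j),f(i+1,j))\in E_0,\quad (f(i,j),f(i,j+1))\in E_1 .
$$
It is \emph{periodic} if it is periodic in each coordinate. We assume $|\cT|\ge2$, which can be arranged by adding a tile related to no tile.

Recall that $\Pone$ is the class of complements of recursively enumerable sets. The class $\Sone$ consists of the sets definable by an existential quantifier over functions followed by an arithmetical formula. We use three published results.

\begin{itemize}
\item[(T1)] The existence of a tiling is $\Pone$-complete \cite{Ber}.
\item[(T2)] No decidable set contains all tile systems with a periodic tiling and none of the tile systems without a tiling \cite{GK}.
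\item[(T3)] Given also $\tau_0\in\cT$, the existence of a tiling with $f(i,0)=\tau_0$ for infinitely many $i$ is $\Sone$-complete \cite{Har}.
\end{itemize}
Results (T1) and (T2) are usually stated for $\mathbb Z^2$. By compactness, a system tiles $\mathbb Z^2$ if and only if it tiles $\mathbb N^2$.

\begin{definition}\rm
Let $C$ be a finite set of colors. A \emph{query} is a nonempty word $(p_1,T_1)\cdots(p_n,T_n)$ with $p_i\in\{0,1,?\}$ and $\emptyset\ne T_i\subseteq C$. A \emph{coloring} $\lambda:\{0,1\}^+\to C$ \emph{satisfies} the query if there is $x\in\{0,1\}^n$ such that, for every $i$,
$$
p_i\in\{x_i,?\}\quad\text{and}\quad\lambda(x_1\cdots x_i)\in T_i .
$$
\end{definition}

Given a tile system, put $C=\{0,1\}\times\{0,1\}\times\cT$. For a binary word $y$, let $\mathrm{pos}(y)\in\mathbb N^2$ consist of its number of zeros and its number of ones. For $f:\mathbb N^2\to\cT$, define
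$$
\lambda_f(x_1\cdots x_n)=\big(x_1,\ x_n,\ f(\mathrm{pos}(x_2\cdots x_n))\big).
$$
If $f$ is periodic, then $\lambda_f$ is computed by a finite automaton.

\begin{proposition}\label{p:tile}\rm
From a tile system one can construct a regular set $\cQ$ of queries with the following property. A coloring satisfies all queries in $\cQ$ if and only if it equals $\lambda_f$ for some tiling $f$.
\end{proposition}

The proof compares two copies of one table at neighboring arguments. This device is known from undecidability proofs for distributed synthesis \cite{PR} and decentralized decision making \cite{Yin26}. There, the copies belong to different agents. The next section extracts them from a single supervisor.

\section{Undecidability without authentication}\label{s:hard}

One construction covers all the cases that we need. Its ingredients are the following.

\begin{definition}\label{d:pat}\rm
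A \emph{pattern} for an interface consists of a clock $\#$, events $a$ and $c$, a string $d\in\Sigma\cup\{\varepsilon\}$, and finite languages $A_\bullet$, $A_1$ and $A_0=\{w_0\}$, such that:
\begin{enumerate}
\item $\#\notin\{a,c,d\}$, and $\#$ occurs in no string of $A_\bullet\cup A_1$;
\item $c\in\Se$ and $d\ne c$;
\item $|A_\bullet|\ge2$ and $w_0\in A_1$, with $w_0=\varepsilon$ if $d=\varepsilon$;
\item the interface allows $A_\bullet$, $A_1$ and $A_0$ as the sets of readings of transitions labeled $a$, $c$ and $d$, respectively, the last if $d\ne\varepsilon$.
\end{enumerate}
An instance \emph{follows} the pattern if its plant uses only these events, with these sets of readings.
\end{definition}

The event $a$ may coincide with $c$ or with $d$. There are three main cases, each with a clock $\#$ and $c\in\Se$.
\begin{itemize}
\item[(P1)] \emph{$c$ may be deleted.} Take $a=c\in\Sigma_o^a$, $A_\bullet=A_1=\{c,\varepsilon\}$ and $d=w_0=\varepsilon$.
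\item[(P2)] \emph{$c$ is unobservable.} Take $A_1=\{\varepsilon\}$, $d=w_0=\varepsilon$ and $a\in\Sigma_o^a$. Let $A_\bullet$ be any finite attack language for $a$ that has at least two strings and does not use $\#$.
\item[(P3)] \emph{$c\in\Sigma_f-\Sigma_o^a$ may be forged.} Take $a=d\in\Sigma_o^a$, $A_\bullet=\{a,c\}$ and $A_1=A_0=\{c\}$.
\end{itemize}

\begin{theorem}\label{t:hard}\rm
Fix a pattern, and consider the instances that follow it.
\begin{enumerate}
\item ESCP-CA is $\Pone$-complete.
\item The existence of a finite-state solution is undecidable. No computable function of the instance bounds the size of a smallest finite-state solution when one exists.
\item Some instance has a solution but no finite-state solution.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
In (P1), the plant has just the two events $c$ and $\#$, and both are observable. In (P2), we may take $A_\bullet=\{a,a'\}$, where $a'$ never occurs in the plant. The supervisor then recovers the true observation by reading $a'$ as $a$, so the attack hides nothing. Neither case uses an actuator attack.
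\end{remark}

We now give the construction. Fix a pattern, and put $k=|A_\bullet|$ and $r=|A_1|-1$. Fix also a color set $C$ and a regular set $\cQ$ of queries.

\subsection{Schedule and words}

The plant works through a sequence of \emph{slots} of three kinds: toss, data and trap. Define
\begin{align*}
\mathsf{Pair}&=\text{toss}\cdot\text{trap}^{k-2}, &
\mathsf{Bit}&=\text{data}\cdot\text{trap}^{r},\\
\mathsf{Start}&=\mathsf{Pair}\cdot\text{trap}, &
\mathsf{Fork}&=\mathsf{Pair}\cdot\mathsf{Bit}\cdot\mathsf{Bit},\\
\mathsf{Switch}&=\mathsf{Pair}\cdot\mathsf{Bit}\cdot\text{trap}.
\end{align*}
We call $\mathsf{Start}$, $\mathsf{Fork}$ and $\mathsf{Switch}$ \emph{gadgets}. A \emph{block} is a fork followed by one switch for each nonempty $T\subseteq C$, in a fixed order. The \emph{schedule} is $\mathsf{Start}$ followed by infinitely many blocks. A \emph{boundary} is $0$ or the index of the last slot of a gadget.

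Let $W$ be the set of nonempty words $u_1\cdots u_n$ with $u_i=\bullet$ if slot $i$ is a toss, and $u_i\in\{0,1\}$ otherwise. Words of equal length are ordered letterwise, with $0<1$. A word \emph{selects} $T$ in a block if it has $1$ in the data slot of that block's switch for $T$.

A word is \emph{clean} if it has $0$ in every trap. It is \emph{good} if it is clean, no fork has $1$ in both data slots, and in each block some color belongs to all the selected sets.

We need three kinds of special words. In each, every letter outside the tosses is $0$ unless stated otherwise.

\emph{Names.} Let $\ell$ be a boundary with $n$ forks among the first $\ell$ slots, and let $x\in\{0,1\}^n$. The name $\nu_\ell(x)$ has length $\ell$. In the data slots of the $i$-th fork it has $10$ if $x_i=0$, and $01$ if $x_i=1$. In particular, $\nu_0(\varepsilon)=\varepsilon$.

\emph{Probes.} Let slot $i$ be a data slot or a trap of the gadget that follows the boundary $\ell$. For each name $\nu_\ell(x)$ there is a probe of length $i$ that begins with this name. If slot $i$ is a trap, the probe has $1$ in slot $i$. If that trap belongs to a $\mathsf{Bit}$, the probe also has $1$ in the data slot of that $\mathsf{Bit}$.

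\emph{Codes.} The code of a query $(p_1,T_1)\cdots(p_n,T_n)$ ends with block $n$. In the data slots of the $i$-th fork it has $10$, $01$ or $00$, according as $p_i$ is $0$, $1$ or $?$. In block $i$ it selects $T_i$.

Define three pairs of subsets of $W$.
\begin{itemize}
\item $R_1$ consists of the probes that end in a trap. $D_1$ consists of the words that are clean apart from their last letter.
\item $R_2$ consists of the probes that end in a data slot. $D_2$ consists of the clean words that end with $0$.
\item $R_3$ consists of the nonempty names and the codes of the queries in $\cQ$. $D_3$ consists of the good words.
\end{itemize}
The schedule is ultimately periodic, so all these sets are effectively regular. Each $D_j$ is downward closed and contains $R_j$.

\subsection{Plant and specification}

Define the \emph{moves} $m_\bullet=a$, $m_0=d$ and $m_1=c$. For $u=u_1\cdots u_n\in W$, put
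$$
h(u)=m_{u_1}\#^4\,m_{u_2}\#^4\cdots m_{u_n}\#^4 .
$$
For $j=1,2,3$, let $h_j(u)$ be $h(u)$ without its last $j$ clock events. Define
\begin{align}
K&=\overline{h(W)\cup\textstyle\bigcup_j h_j(R_j)\,c}\,,\label{eq:K}\\
L(G)&=K\cup\textstyle\bigcup_j h_j(W-D_j)\,c .\label{eq:L}
\end{align}

The number of clock events modulo $4$ distinguishes a move from the final $c$ of a string $h_j(u)c$, and it determines $j$. The mapping $h$ is injective and $R_j\subseteq D_j$, so the strings added in (\ref{eq:L}) are illegal. They have no continuations.

Take a deterministic automaton $G$ for (\ref{eq:L}) that records the position in the schedule and the clock count modulo $4$, and that sends exactly the illegal strings to one special state. Deleting that state gives $H$. A transition that performs the move $m_\beta$ gets the readings $A_\beta$. The final $c$ of $h_j(u)c$ gets the readings $A_1$. This instance follows the pattern.

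\subsection{Copies of the supervisor}

Fix a supervisor $\cS$. Let $t=w_1\#^4\cdots w_n\#^4$, where no $w_i$ contains $\#$. Define
$$
B(t)=\{u\in W: h(u)\text{ has an admitted run observed as }t\}.
$$
If $B(t)\ne\emptyset$, we call $t$ a \emph{node} of depth $n$. The nodes form a tree under the prefix order, with root $\varepsilon$ and $B(\varepsilon)=\{\varepsilon\}$. They are the copies of the supervisor mentioned in the introduction.

Whether the move in slot $i$ is permitted depends only on $w_1\#^4\cdots w_{i-1}\#^4$, and not on the earlier letters of $u$. Hence $B(t)$ is a product $B_1\times\cdots\times B_n$ of sets of letters. It therefore has a greatest word, which we denote by $\mu(t)$. A node $t$ is called clean or good if $\mu(t)$ is.

Before a data slot or a trap, a node $t$ is \emph{open} if $c\in\cS(t)$, and \emph{closed} otherwise. Since $A_0=\{w_0\}\subseteq A_1$, we have the following facts.
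\begin{itemize}
\item[(N1)] Before a toss, a node has at most $k$ children.
\item[(N2)] A closed node has at most one child, and $\mu$ of that child ends with $0$.
\item[(N3)] An open node has exactly $r+1$ children, and $\mu$ of each child ends with $1$.
\end{itemize}

A \emph{witness} for $u\in R_j$ is a node $t$ with $u\in B(t)$ and $\mu(t)\in D_j$. We say that $\cS$ \emph{passes the tests} if, for $j=1,2,3$, every $u\in R_j$ has a witness. For a node $t$, write $t^{(j)}$ for $t$ without its last $j$ clock events.

\begin{proposition}\label{p:test}\rm
Every solution passes the tests. Conversely, suppose that $\cS$ passes the tests and that every $u\in W$ belongs to some $B(t)$. Change $\cS$ so that, for every node $t$ and $j=1,2,3$, it enables $c$ at $t^{(j)}$ if and only if $\mu(t)\in D_j$. The result is a solution.
\end{proposition}

The key step is that the tests leave exactly one clean node for each binary word.

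\begin{proposition}\label{p:sound}\rm
Suppose that $\cS$ passes the tests. For each $n\ge1$, the clean nodes at the end of block $n$ can be listed as $t_x$, $x\in\{0,1\}^n$, where $\mu(t_x)$ is good and agrees with the name of $x$ on all forks. Choose as $\lambda(x)$ any color that belongs to all sets selected by $\mu(t_x)$ in block $n$. Then $\lambda$ satisfies all queries in $\cQ$.
\end{proposition}

\begin{proposition}\label{p:compl}\rm
If $\lambda$ satisfies all queries in $\cQ$, then there is a solution $\cS_\lambda$ with the following properties. The set $B(t_x)$ consists of all words $u\le\mu(t_x)$, and $\mu(t_x)$ selects $T$ in its last block if and only if $\lambda(x)\in T$. If $\lambda$ is computed by a finite automaton, then $\cS_\lambda$ is finite-state.
\end{proposition}

\begin{example}\rm
In (P1) we have $k=2$ and $r=1$, so a switch is toss, data, trap, trap. The toss turns one clean node into two. The data probe forces one of them to be closed, so at most three clean nodes follow the data slot. Each trap probe forces some clean node to be open, which makes its children unclean. At most one clean node survives. The supervisor can choose whether the survivor had $c$ enabled in the data slot. It cannot keep both options.
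\end{example}

\section{The dichotomy}\label{s:dich}

The patterns (P1)--(P3) cover all the ways in which an event can fail to be authenticated. This gives the main result.

\begin{theorem}\label{t:dich}\rm
Fix an interface that has a clock.
\begin{enumerate}
\item Suppose that $\Sigma_o^a=\emptyset$ or that every event in $\Se$ is authenticated. Then ESCP-CA is decidable, and every solvable instance has a finite-state solution.
\item In all other cases, both ESCP-CA and the existence of a finite-state solution are undecidable. For finite attack languages, ESCP-CA is $\Pone$-complete.
\end{enumerate}
\end{theorem}

By Example~\ref{e:1}, CA-observability need not be the right condition even in the first case. For deletion attacks, which also model intermittent loss of observations, it is the right condition whenever a decidable one exists.

\begin{theorem}\label{t:del}\rm
Fix an interface that has a clock. Consider the instances in which $A_{tr}=\{\sigma,\varepsilon\}$ for every transition $tr$ with an event $\sigma\in\Sigma_o^a$.
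\begin{enumerate}
\item Suppose that $\Sigma_o^a=\emptyset$ or $\Se\subseteq\Sigma_o-\Sigma_o^a$. Then ESCP-CA has a solution if and only if $K$ is CA-controllable and CA-observable.
\item In all other cases, ESCP-CA is $\Pone$-complete.
\end{enumerate}
\end{theorem}

\section{Other sensor attacks}\label{s:more}

In this section the interface is part of the input. In particular, unobservable controllable events are allowed.

\begin{theorem}\label{t:more}\rm
\begin{enumerate}
\item For finite attack languages, ESCP-CA is $\Pone$-complete. It remains so when $K$ is required to be CA-controllable and CA-observable.
\item Fix a nonempty regular language $A$. Consider the instances with a single event in $\Sigma_o^a$, all of whose transitions have attack language $A$. On these instances, ESCP-CA is decidable if and only if $|A|=1$.
\item For regular attack languages, ESCP-CA is $\Sone$-complete. Some instance has a solution but no computable solution.
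\end{enumerate}
\end{theorem}

\begin{remark}\rm
Controllability, observability and their CA versions are defined by finitely many quantifiers over strings, applied to decidable predicates. Every such condition is arithmetical, and no $\Sone$-complete set is arithmetical. So no condition of this form, decidable or not, characterizes exact control in the full model of \cite{ZSL}.
\end{remark}

\section{Conclusions}\label{s:concl}

We have determined, for every interface with a clock, whether exact supervisory control under joint attacks is decidable. Once some sensor can be attacked, it is decidable precisely when the events that the supervisor can reliably disable are authenticated. Outside that case, an effective general theory has to change the question, as the large language does. Our results concern deterministic supervisors and equality with the specification. They do not affect the synthesis of supervisors that are only required to be safe. Interfaces without a clock, and the precise complexity of the decidable case, are not settled here.

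\appendices

\section{PROOF OF THEOREM \ref{t:auth}}\label{a:auth}

Let $\cS$ be safe. An admitted run can be extended by any possible event outside $\Se$, because all sets of readings are nonempty. So no admitted run reaches a state outside $Q^\uparrow$. Thus $L_e(\cS^a/G)\subseteq K^\uparrow$, and in particular $K^\uparrow\ne\emptyset$.

Assume $K^\uparrow\ne\emptyset$. By induction on length, every string generated under $\cS^\uparrow$ is in $K^\uparrow$. For an event outside $\Se$, the induction step follows from the definition of $Q^\uparrow$. For an event in $\Se$, it follows from the definition of $\cS^\uparrow$. Hence $\cS^\uparrow$ is safe.

By authentication, the only reading of an event $\sigma\in\Se$ is $\sigma$, and no reading of another event contains $\sigma$. So the occurrences of $\sigma$ in a run correspond exactly to the occurrences of $\sigma$ in its observation. A run with observation $t$ is therefore admitted by $\cS$ if and only if $\sigma\in\cS(t')$ for every prefix $t'\sigma$ of $t$ with $\sigma\in\Se$. This condition depends on $t$ alone.

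Now let a safe $\cS$ admit a run with observation $t$, and let $\sigma\in\Se\cap\cS(t)$. Take any $s\in K^\uparrow$ with $t\in\Phi(s)$ and $s\sigma\in L(G)$. By the previous paragraph, $\cS$ admits a run of $s$ with observation $t$. Hence $s\sigma\in L_e(\cS^a/G)\subseteq K^\uparrow$. So $t$ clears $\sigma$ for $K^\uparrow$, that is, $\sigma\in\cS^\uparrow(t)$. It follows that $\cS^\uparrow$ admits every run that $\cS$ admits. This proves the inclusion and the criterion.

Finally, consider any finite-state supervisor with state set $Y$. Its exact language is generated by a nondeterministic automaton on $Q\times Y$. There is a $\sigma$-transition from $(q,y)$ to $(q',y')$ when $tr=(q,\sigma,q')$ is a transition of $G$, the event $\sigma$ is permitted in $y$, and some string of $A_{tr}$ leads from $y$ to $y'$. Equality with $K$ can be checked in space polynomial in the size of this automaton and of the instance. For $\cS^\uparrow$, the set $Y$ has exponential size. \hfill$\blacksquare$

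\section{PROOF OF PROPOSITION \ref{p:tile}}

For every $x\in\{0,1\}^+$ of length $n$, put into $\cQ$ the query
$$
(x_1,C)\cdots(x_{n-1},C)\,(x_n,\{x_1\}\times\{x_n\}\times\cT).
$$
These queries hold if and only if $\lambda(x)=(x_1,x_n,\theta(x))$ for all $x$, for some mapping $\theta:\{0,1\}^+\to\cT$. Assume this from now on.

Let $y,z\in\{0,1\}^n$ with $n\ge0$, and put $y_0=0$ and $z_0=1$. For nonempty sets $U_0,\dots,U_n,V_0,\dots,V_n\subseteq\cT$, consider the query $(?,T_0)\cdots(?,T_n)$ with
$$
T_i=(\{0\}\times\{y_i\}\times U_i)\ \cup\ (\{1\}\times\{z_i\}\times V_i).
$$
The first component of the color is constant along a path, and the second is the last step of the path. So only the paths $0y$ and $1z$ can satisfy this query. It holds if and only if
$$
(\forall i)\ \theta(y_0\cdots y_i)\in U_i\quad\text{or}\quad(\forall i)\ \theta(z_0\cdots z_i)\in V_i .
$$
Add to $\cQ$ the following queries of this form, where all unspecified sets equal $\cT$.
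\begin{itemize}
\item[(a)] The word $z$ equals $y$ or is obtained from $y$ by exchanging two adjacent letters. For some $\tau\in\cT$, we have $U_n=\cT-\{\tau\}$ and $V_n=\{\tau\}$.
\item[(b)] We have $z=y$ and $n\ge1$. For some $(\tau,\tau')\notin E_{y_n}$, we have $U_{n-1}=\cT-\{\tau\}$ and $V_n=\cT-\{\tau'\}$.
\end{itemize}
The first family of queries is clearly regular. Families (a) and (b) are letter-to-letter images of regular sets of words with letters $(y_i,z_i,U_i,V_i)$. So $\cQ$ is effectively regular.

The queries (a) say that $\theta(0y)=\theta(1z)$ for all pairs $y,z$ in (a). Exchanges of adjacent letters connect all words with the same value of $\mathrm{pos}$. So (a) holds if and only if there is $f:\mathbb N^2\to\cT$ with $\theta(0y)=\theta(1y)=f(\mathrm{pos}(y))$ for all $y$.

Given this, the queries (b) say that
$$
\big(f(\mathrm{pos}(y_1\cdots y_{n-1})),\ f(\mathrm{pos}(y))\big)\in E_{y_n}
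$$
for every nonempty $y$. This means that $f$ is a tiling. \hfill$\blacksquare$

\section{PROOF OF PROPOSITION \ref{p:test}}

Let $\cS$ be a solution, and let $u\in R_j$. The legal string $h_j(u)c$ has an admitted run. Since $\#$ is uncontrollable, the observation before the final $c$ is $t^{(j)}$ for a node $t$ with $u\in B(t)$. Moreover, $c\in\cS(t^{(j)})$.

Because $\mu(t)\in B(t)$, the string $h_j(\mu(t))$ also has an admitted run with observation $t^{(j)}$. If $\mu(t)\notin D_j$, then the illegal string $h_j(\mu(t))c$ is generated, which is impossible. So $t$ is a witness for $u$.

For the converse, note that the clock count of $t^{(j)}$ is not divisible by $4$. The change therefore affects no move, and leaves all sets $B(t)$ unchanged. All strings $h(u)$ are generated by assumption. For $u\in R_j$, the string $h_j(u)c$ is generated through a witness for $u$. Hence all of $K$ is generated.

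Suppose that some $h_j(u)c$ is generated. Then $u\in B(t)$ for a node $t$ with $\mu(t)\in D_j$. Since $u\le\mu(t)$ and $D_j$ is downward closed, $u\in D_j$. So no illegal string is generated. \hfill$\blacksquare$

\section{PROOF OF PROPOSITION \ref{p:sound}}

We prove the following claim for every boundary $\ell$, by induction. Let $n$ be the number of forks among the first $\ell$ slots.

\emph{Claim.} The clean nodes of depth $\ell$ can be listed as $t_{\ell,x}$, $x\in\{0,1\}^n$, where $\mu(t_{\ell,x})$ is good and agrees with $\nu_\ell(x)$ on all forks.

For $\ell=0$, the only node is the root. Assume the claim for $\ell$, and consider the next gadget. Every clean node within it descends from some $t_{\ell,x}$. Fix $x$, and put $t=t_{\ell,x}$.

Consider a probe of this gadget, or a name at its end, that begins with $\nu_\ell(x)$. Any witness for it descends from $t$. Indeed, the ancestor of the witness at depth $\ell$ is clean, so it is some $t_{\ell,x'}$, and $\nu_\ell(x)\le\mu(t_{\ell,x'})$. Since $10$ and $01$ are incomparable, $x'=x$.

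Let $N_i$ be the number of clean descendants of $t$ at depth $i$. We bound $N_i$ slot by slot.

\emph{Toss.} The gadget begins with its only toss, so $N_{\ell+1}\le k$ by (N1).

\emph{Trap.} Let slot $i$ be a trap, and take a witness for its probe. The probe ends with $1$, so the parent of the witness is open by (N2). This parent is clean by the definition of $D_1$. By (N3), it has no clean child. By (N2) and (N3), every other clean node of depth $i-1$ has at most one clean child. Hence
$$
N_i\le N_{i-1}-1 .
$$

\emph{Data.} Let slot $i$ be a data slot, and suppose $N_{i-1}\le2$. A witness for its probe is clean, and its greatest word ends with $0$. So its parent is clean, and is closed by (N3). Hence
$$
N_i\le1+(r+1).
$$

It follows that at most $k-(k-2)=2$ clean descendants remain after $\mathsf{Pair}$. At most $(r+2)-r=2$ remain after each $\mathsf{Bit}$. So at most two remain at the end of a fork, and at most one remains at the end of $\mathsf{Start}$ or a switch.

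Let $\ell'$ be the end of the gadget. If the gadget is $\mathsf{Start}$ or a switch, the name $\nu_{\ell'}(x)$ has a good witness. This witness must be the only clean descendant of $t$.

If the gadget is a fork, the names $\nu_{\ell'}(x0)$ and $\nu_{\ell'}(x1)$ have good witnesses. A good word does not have $11$ in the data slots of a fork. So the greatest words of these witnesses have exactly $10$ and $01$ in the new fork. The witnesses are therefore distinct, and they are the only clean descendants of $t$. This proves the claim.

Let $t_x$ be the node given by the claim at the end of block $|x|$. It is good, so $\lambda(x)$ can be chosen as stated. The ancestor of $t_x$ at the end of block $i$ is clean, and hence equals $t_{x_1\cdots x_i}$.

Take a query $(p_1,T_1)\cdots(p_n,T_n)$ in $\cQ$. A witness for its code is clean, so it is $t_x$ for some $x\in\{0,1\}^n$. The code is at most $\mu(t_x)$. Comparing the forks gives $p_i\in\{x_i,?\}$. Comparing the switches shows that $\mu(t_{x_1\cdots x_i})$ selects $T_i$ in block $i$. So $\lambda(x_1\cdots x_i)\in T_i$ for every $i$, and the query is satisfied. \hfill$\blacksquare$

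\section{PROOF OF PROPOSITION \ref{p:compl}}

We first define the decisions at nodes. The supervisor enables every event there, except that it disables $c$ at closed nodes. The children of a node are then as follows.
\begin{itemize}
\item Before a toss, a node has exactly $k$ children.
\item A closed node has one child, whose last factor $B_i$ is $\{0\}$.
\item An open node has one \emph{silent} child, with reading $w_0$ and $B_i=\{0,1\}$. It has $r$ \emph{loud} children, with $B_i=\{1\}$.
\end{itemize}

Every unclean node before a data slot or trap is declared open. For clean nodes we proceed gadget by gadget. Let $t$ be a clean node at a boundary $\ell$, labeled by a binary word $x$. The root has label $\varepsilon$.

We follow the clean descendants of $t$ through the next gadget. To \emph{discard} one of them in a trap means to make it open and to make all the others closed. Each of the others then has a single child, which takes over its role.

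\emph{Pair.} The toss gives $k$ nodes. Discard $k-2$ of them, one in each trap. Call the remaining two \emph{left} and \emph{right}.

\emph{Bit.} One of left and right is designated \emph{active}. In the data slot, the active node is open and the other is closed. Discard the $r$ loud children, one in each trap. The silent child and the child of the closed node take over the roles of their parents.

\emph{Start.} Discard right in the last trap. The survivor has label $\varepsilon$.

\emph{Fork.} Left is active in the first $\mathsf{Bit}$, and right is active in the second. At the end, left gets label $x0$ and right gets label $x1$.

\emph{Switch for $T$.} Left is active. In the last trap, discard right if $\lambda(x)\in T$, and discard left otherwise. The survivor keeps the label $x$.

A survivor never descends from a loud child. So at every boundary, a clean node $t$ with label $x$ has
$$
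B(t)=\{u:u\le\mu(t)\}.
$$
The word $\mu(t)$ agrees with the name of $x$ on the forks. Among the completed switches of block $i$, it selects exactly the sets containing $\lambda(x_1\cdots x_i)$. In particular, it is good.

We check the tests. The node $t$ is a witness for the name $\nu_\ell(x)$. If a query is satisfied along $x$, then its code is at most $\mu(t_x)$, so $t_x$ is a witness for the code.

Now consider a probe that begins with $\nu_\ell(x)$. Throughout the gadget, left and right have $0\in B_i$ in every data slot and trap passed so far. So do the nodes discarded in $\mathsf{Pair}$. A loud child differs only in having $B_i=\{1\}$ in the data slot of its $\mathsf{Bit}$, where the corresponding probes have $1$.

Thus, if the probe ends in a trap, the set $B$ of the node discarded there contains the probe without its last letter. Any child of that node is a witness. If the probe ends in a data slot, the child of the inactive node is a witness.

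Next we check that every $u\in W$ belongs to some $B(t)$. This is clear for $|u|=1$. Slot $2$ is a trap, and the silent child of the node discarded there contains both words of length $2$. That child is unclean, so its descendants are never closed. Continue with any child at a toss and with the silent child elsewhere. The resulting nodes contain all words of $W$ of their length.

Proposition~\ref{p:test} now gives the solution $\cS_\lambda$.

Suppose that $\lambda$ is computed by a finite automaton. The supervisor needs to store only the position in the periodic schedule, the clock count modulo $4$, the reading of the current move, its role in the current gadget, the state of the automaton for $\lambda$ on its label, and the states of automata for $D_1,D_2,D_3$ on $\mu(t)$. Each ranges over a finite set. Decisions at observations that cannot occur are arbitrary. So $\cS_\lambda$ can be taken to be finite-state. \hfill$\blacksquare$

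\section{PROOF OF THEOREM \ref{t:hard}}\label{a:hard}

First consider any instance with finite attack languages. For each $n$, the requirement that $L_e(\cS^a/G)$ and $K$ agree on strings of length at most $n$ involves finitely many values of $\cS$, and these can be listed effectively. So its satisfiability is decidable. By K\"onig's lemma, a solution exists if and only if the requirement is satisfiable for every $n$. Hence the problem is in $\Pone$.

Given a tile system, construct $\cQ$ by Proposition~\ref{p:tile}, and then construct the instance (\ref{eq:K})--(\ref{eq:L}). By Propositions~\ref{p:tile}--\ref{p:compl}, it has a solution if and only if the system has a tiling. With (T1), this proves part 1.

If the system has a periodic tiling, then the instance has a finite-state solution. If it has no tiling, then the instance has no solution. By (T2), the existence of a finite-state solution is undecidable. A given finite-state supervisor can be checked effectively, as in Appendix~\ref{a:auth}. A computable bound on its size would therefore give a decision procedure. This proves part 2.

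The instances with a finite-state solution form a recursively enumerable set. If they were all the solvable instances, then solvability would be both recursively enumerable and in $\Pone$, and hence decidable. This contradicts part 1 and proves part 3. \hfill$\blacksquare$

\section{PROOF OF THEOREM \ref{t:dich}}

If $\Sigma_o^a=\emptyset$, then $L_e=L_a$. By Theorem~3 of \cite{ZSL}, a solution exists if and only if the finite-state supervisor $\cS_{CA}$ is one, and this is decidable. If every event in $\Se$ is authenticated, apply Theorem~\ref{t:auth}.

Otherwise, there are a clock $\#$, an event $a\in\Sigma_o^a$, and an event $c\in\Se$ that is not authenticated. If $c\in\Sigma_o^a$, the interface has the pattern (P1). If $c\notin\Sigma_o$, it has (P2) with $A_\bullet=\{a,\varepsilon\}$. In the remaining case $c\in\Sigma_f-\Sigma_o^a$, and it has (P3). Apply Theorem~\ref{t:hard}, together with the upper bound in Appendix~\ref{a:hard}. \hfill$\blacksquare$

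\section{PROOF OF THEOREM \ref{t:del}}

For part 2, the interface has the pattern (P1), or the pattern (P2) with $A_\bullet=\{a,\varepsilon\}$. Both use only deletion attacks, so Theorem~\ref{t:hard} applies.

For part 1, the case $\Sigma_o^a=\emptyset$ is Theorem~3 of \cite{ZSL}. Assume $\Se\subseteq\Sigma_o-\Sigma_o^a$. Deletions forge nothing, so we may take $\Sigma_f=\emptyset$ and use Theorem~\ref{t:auth}.

Suppose that there is a solution. Then $K=K^\uparrow$, so $K$ is CA-controllable, and $\cS^\uparrow$ is a solution. Let $s\sigma\in K$. If $\sigma\in\Se$, an admitted run of $s\sigma$ gives some $t\in\Phi(s)$ that clears $\sigma$. If $\sigma\notin\Se$, every $t$ clears $\sigma$ by CA-controllability. So $K$ is CA-observable.

Conversely, suppose that both conditions hold. Then $K^\uparrow=K$, and $\cS^\uparrow$ is safe. Let $s\sigma\in K$, and let $t\in\Phi(s)$ clear $\sigma$. The string $t$ is obtained from $P(s)$ by deleting events of $\Sigma_o^a$. Hence every $s'$ with $P(s)\in\Phi(s')$ also has $t\in\Phi(s')$. It follows that $P(s)$ clears $\sigma$. So $\cS^\uparrow$ admits the deletion-free run of every string of $K$, and is a solution. \hfill$\blacksquare$

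\section{PROOF OF THEOREM \ref{t:more}}

Each hardness proof modifies the instance built from a tile system with the pattern (P2). We take $a$ uncontrollable and $\Sigma_c^a=\emptyset$. Unless stated otherwise, $A_\bullet=\{a,a'\}$, and new events are observable, uncontrollable and not attackable. Legal strings are always added together with their prefixes.

\subsection{Part 1}

The upper bound is in Appendix~\ref{a:hard}. For hardness, we attach a copy of Example~\ref{e:1} to each test. Add events $e,b_1,b_2,g$, where $g$ is controllable and $e$ has attack language $\{b_1,b_2\}$. Replace the strings $h_j(u)c$ as follows.
\begin{itemize}
\item For $u\in R_j$, the strings $h_j(u)egc$ and $h_j(u)b_2$ are legal, and $h_j(u)b_2g$ is illegal.
\item For $u\in W-D_j$, the string $h_j(u)b_1g$ is legal, and $h_j(u)b_1gc$ is illegal.
\end{itemize}

Every illegal string ends with a controllable event, so $K$ is CA-controllable. An observation clears $g$ unless it ends with $b_2$, and it clears $c$ unless it ends with $b_1g$. Before each legal $g$, some observation ends with $b_1$. Before the final $c$ of $h_j(u)egc$, some observation ends with $b_2g$. Before a move $c$, every observation ends with $\#$. So $K$ is CA-observable.

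Let $\cS$ be a solution, and let $u\in R_j$. For every node $t$ with $u\in B(t)$, the supervisor must disable $g$ at $t^{(j)}b_2$. So an admitted run of $h_j(u)egc$ has observation $t^{(j)}b_1g$ for some such $t$. If $\mu(t)\notin D_j$, then the illegal string $h_j(\mu(t))b_1gc$ is generated as well. Hence $\cS$ passes the tests.

Conversely, take the decisions at nodes from Proposition~\ref{p:compl}. Enable $g$ after $b_1$ and disable it after $b_2$. Enable $c$ at $t^{(j)}b_1g$ if and only if $\mu(t)\in D_j$. As in Proposition~\ref{p:test}, this is a solution. So the modified instance is solvable if and only if a tiling exists.

\subsection{Part 2}

If $|A|=1$, then $L_e=L_a$, and it suffices to check whether $\cS_{CA}$ is a solution. If $A$ is finite and $|A|\ge2$, apply Theorem~\ref{t:hard} with (P2) and $A_\bullet=A$.

Let $A$ be infinite. Let $\Delta$ be its alphabet, chosen disjoint from $\{a,c,\#\}$, and fix distinct $w',w''\in A$. Add the letters of $\Delta$ and a new symbol $\flat$ as events. Give $a$ the attack language $A$. Use the schedule for $k=2$ and $r=0$, but let the toss move be $m_\bullet=a\flat c$.

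For every $u\in W\cup\{\varepsilon\}$ whose next slot is a toss, and every $w\in\Delta^*-\{w',w''\}$, make $h(u)w\flat$ legal and $h(u)w\flat c$ illegal. Here $h(\varepsilon)=\varepsilon$. All these languages are regular.

The sets $B(t)$ are still products. At a node $t$ before a toss, a safe supervisor must disable $c$ at $tw\flat$ for every $w\notin\{w',w''\}$. So (N1) holds with $k=2$. Conversely, enabling $c$ exactly at $tw'\flat$ and $tw''\flat$ gives two children and generates none of the new illegal strings. The new legal strings are generated as soon as $h(u)$ is.

The proofs of Propositions~\ref{p:test}--\ref{p:compl} use nothing else about tosses. So the instance is again solvable if and only if a tiling exists.

\subsection{Part 3}

A solution exists if and only if there is a function $\cS$ such that, for every $s$, we have $s\in K$ exactly when some run of $s$ is admitted. This is a $\Sone$ condition.

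For hardness, take a tile system and a tile $\tau_0$. Let $W_b$ be the set of words of $W$ that end at the end of a block. Let $\mathbf0_n\in W_b$ be the word with $n$ blocks and no letter $1$. Let $O$ be the finite set of possible observations of one block.

Let $D_4$ consist of the good words in $W_b$ that have $0$ in the second data slot of every fork, and whose last block selects only sets containing the color $(0,0,\tau_0)$. This set is regular and downward closed.

Add an event $\$$, and an event $\alpha$ with attack language $O^+$. Add the legal strings
$$
h(u)\,\$\quad(u\in W_b),\qquad h(\mathbf0_n)\,\alpha\,\$\,c\quad(n\ge1),
$$
and the illegal strings $h(u)\,\$\,c$ for $u\in W_b-D_4$.

Let $\cS$ be a solution. The original strings and their runs are unchanged, so $\cS$ passes the tests. Apply Proposition~\ref{p:sound}, choosing $\lambda(x)=(0,0,\tau_0)$ whenever this choice is available. By Proposition~\ref{p:tile}, $\lambda=\lambda_f$ for a tiling $f$.

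Fix $n$. In an admitted run of $h(\mathbf0_n)\alpha\$c$, the observation before $c$ is $t\$$, where $t$ is an observation of $\mathsf{Start}$ and $n'>n$ blocks. The string $h(\mathbf0_{n'})$ contains only uncontrollable events and has a run with observation $t$. So $t$ is a node.

Since $c\in\cS(t\$)$, safety requires $\mu(t)\in D_4$. Hence $t=t_x$ with $x=0^{n'}$, and $\lambda(x)=(0,0,\tau_0)$. Thus $f(n'-1,0)=\tau_0$. Since $n$ was arbitrary, $f(i,0)=\tau_0$ for infinitely many $i$.

Conversely, let $f$ be such a tiling. Extend $\cS_{\lambda_f}$ by enabling $c$ at $t\$$ if and only if $\mu(t)\in D_4$. The new strings use no other control decision beyond those that generate $h(W)$. Since $D_4$ is downward closed, no new illegal string is generated. The strings $h(u)\$$ are generated because $\$$ is uncontrollable.

Given $n$, choose $n'>n$ with $f(n'-1,0)=\tau_0$. By Proposition~\ref{p:compl},
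$$
\mathbf0_n\in B(t_{0^n}),\quad t_{0^{n'}}\in t_{0^n}O^+,\quad \mu(t_{0^{n'}})\in D_4 .
$$
So $h(\mathbf0_n)\alpha\$c$ is generated, and the extended supervisor is a solution. By (T3), ESCP-CA is $\Sone$-hard.

Finally, the existence of a computable solution is an arithmetical property. It cannot coincide with a $\Sone$-complete property. So some solvable instance has no computable solution. \hfill$\blacksquare$

\end{document}
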